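# Adaptive Averaging and the Optimal Equilibrium Gap in Smooth Convex Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated descent dynamics decrease a smooth convex potential at the rate $1/t^2$. We ask how fast the equilibrium gap can decrease when gradients are observed only at the points being played and no horizon is given. We determine the answer up to absolute constants, for exact gradients, in Euclidean geometry, and in the worst case over all dimensions. For deterministic dynamics, the optimal bound valid at every round is $1/(t\sqrt{\log t})$. On average over the rounds from $t$ to $2t$, or in expectation for randomized dynamics, it is $1/(t^{3/2}\sqrt{\log t})$.

The upper bounds come from one adaptive averaging rule, which knows the smoothness constant and raises its weight whenever the trajectory exceeds a speed limit. Random pauses give the bound in expectation. The lower bounds hold for arbitrary first-order dynamics, already in congestion games with two strategies per population. We also show that keeping the gap below $\sigma/t$, for small $\sigma$, costs a factor $e^{\Theta(1/\sigma^2)}$ in the accelerated rate of the potential.

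## 1 Introduction

We consider a convex function $f$ on a compact convex subset $\mathcal X$ of a Euclidean space. The diameter of $\mathcal X$ is $D$, the gradient of $f$ is $L$-Lipschitz on $\mathcal X$, and $f^\star=f(x^\star)$ is the minimum. A *dynamics* is a rule, possibly randomized, which knows $\mathcal X$ and $L$, plays points $y_0,y_1,\dots$ of $\mathcal X$, and observes $f(y_t)$ and $\nabla f(y_t)$ after round $t$. We measure a play by

$$
\operatorname{Gap}(y)=\max_{x\in\mathcal X}\langle\nabla f(y),y-x\rangle\ \ge\ f(y)-f^\star .
$$

When $f$ is the potential of a population game, this is the Nash (or Wardrop) gap: the total amount that the players pay above the cost of their cheapest strategies. In a game, the costs at a point are learned by playing it, so every query counts.

Krichene, Bayen and Bartlett [10, 11] described acceleration as a form of averaging. In [11] they used this description to accelerate the replicator dynamics, and showed that the weights can be chosen adaptively while keeping the rate $1/t^2$ for the potential. In their experiments, adaptive weights reduce the oscillations of the trajectory. Such oscillations matter in a game, since a potential error of order $1/t^2$ only implies a gap of order $1/t$. Projected gradient descent already achieves that gap [3], and the same rate is attainable, and optimal, in the larger class of monotone games [4].

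Faster rates are known when some rounds are exempt. A gap of order $1/t^2$ can be reached at a horizon fixed in advance [8, 14], matching the classical lower bound [15]. Along Nesterov's method, the gradient norm averages $O(t^{-3/2})$ over the rounds from $t$ to $2t$ [17]. Whether small gradients can be obtained quickly without a horizon is studied in [6] and by Vernimmen and Glineur [19], who prove sharp last-iterate limits using one-dimensional Huber functions. One-dimensional examples cannot settle our problem, because bisection converges linearly on an interval. To our knowledge, no lower bound stronger than $1/t^2$ was known for arbitrary dynamics in our setting.

This leaves open whether acceleration can bring actual play to equilibrium faster than gradient descent, and how much of its overshoot adaptive weights can remove. The following theorem answers both questions. A guarantee must hold in every dimension and on every instance. "For large $t$" means from some round on, where that round does not depend on the instance.

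**Theorem 1.** *There are absolute constants $0<c<C$ such that the following hold.*

*(a) One deterministic dynamics guarantees, for all $t\ge2$,*

$$
\operatorname{Gap}(y_t)\le\frac{C\,LD^2}{t\sqrt{\log t}},\qquad
\frac1t\sum_{j=t}^{2t-1}\operatorname{Gap}(y_j)\le\frac{C\,LD^2}{t^{3/2}\sqrt{\log t}} .
$$

*A randomized version guarantees $\mathbb E\operatorname{Gap}(y_t)\le C\,LD^2/(t^{3/2}\sqrt{\log t})$.*

*(b) With $c$ in place of $C$, no dynamics guarantees any of these three bounds for large $t$. The first is impossible even if it need only hold with probability $2/3$, simultaneously over the rounds. The second is impossible even in expectation.*

*(c) For $\sigma\in(0,1]$, let $K(\sigma)$ be the infimum of those $K$ for which a deterministic dynamics guarantees both $\operatorname{Gap}(y_t)\le\sigma LD^2/t$ and $f(y_t)-f^\star\le KLD^2/t^2$ for large $t$. Then $c\,e^{c/\sigma^2}\le K(\sigma)\le C\,e^{C/\sigma^2}$.*

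Thus the optimal exponent is $2$ at a chosen round, $3/2$ at a typical round, and $1$ at every round. Adaptive averaging improves the order of the $1/t$ bound, and randomization improves it polynomially. By (c), no deterministic dynamics guarantees both a potential error $O(1/t^2)$ and a gap $o(1/t)$ for its plays.

In Section 2, we study an accelerated method with general weights, whose primal step is of the type introduced in [2]. Its energy function involves the linearization error of an averaged affine minorant, a quantity familiar from bundle methods [9] and recently used to adapt momentum in [12].

In Section 3, we choose the weights by a speed test. Speed also triggers the restart rule of [18], but our test changes the weight gradually. The main estimate is a version, for adaptive weights, of the bound $\sum_t t\|x_{t+1}-x_t\|^2<\infty$ known for Nesterov's method with large damping [1].

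In Section 4, we prove the lower bounds. We use the standard device of hiding a chain of directions by a random embedding [5, 20]. The new step is to force a dynamics along a long corridor and charge it for its speed. One of the two charges is related to the overshoot instance of [19]. Square roots of logarithms also appear in the path length bounds of [7] for quadratics. Section 5 assembles the proof of Theorem 1, and Section 6 discusses its limits. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Accelerated descent with primal and dual averaging

In Sections 2 and 3 we rescale so that $L=D=1$.

We begin with a continuous-time calculation without constraints, which serves only as motivation. Let $\ell_t$ be a running average, at rate $a(t)$, of the tangent planes of $f$ along a trajectory $X(t)$. Let $Z(t)$ be its slope, and consider

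$$
\dot Z=a\,(\nabla f(X)-Z),\qquad \dot X=-Z/a .
$$

For $a=\beta/t$ this is the ODE of [18] with damping $(\beta-1)/t$. The error $e=f(X)-\ell_t(X)$ is non-negative by convexity, and differentiation gives

$$
\frac d{dt}\Big(e+\tfrac12\|\dot X\|^2\Big)=-a\,e-\frac{\dot a}{a}\|\dot X\|^2 .
$$

This energy can only grow while the weight decreases, however far $f(X)$ is above its minimum. The weight can therefore be used to control the speed.

We now turn to discrete time with constraints. Given positive weights $a_t$, write

$$
v_t=x_t-x_{t-1},\qquad \theta_t=a_{t-1}/a_t,\qquad u_t=\theta_tv_t,
$$

and consider the iteration

$$
\begin{cases}
y_t=x_t+u_t,\\[1mm]
z_{t+1}=\Pi_{\mathcal X}\Big(x_t+\dfrac1{a_t}\big[(1-a_t)u_t-\tfrac12\nabla f(y_t)\big]\Big),\\[2mm]
x_{t+1}=(1-a_t)x_t+a_tz_{t+1},
\end{cases}\tag{1}
$$

where $\Pi_{\mathcal X}$ is the Euclidean projection. Only $y_t$ is played. We start at a round $A$ with $x_A=x_{A-1}\in\mathcal X$. Since

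$$
y_{t+1}=x_t+a_t(1+\theta_{t+1})(z_{t+1}-x_t),
$$

the plays remain feasible as long as $a_t\le1/3$ and $\theta_{t+1}\le2$.

By the optimality condition for the projection, there is a vector $n_t$ in the normal cone of $\mathcal X$ at $z_{t+1}$ such that $g_t=\nabla f(y_t)+n_t$ satisfies $v_{t+1}=(1-a_t)u_t-g_t/2$. Setting $w_t=v_{t+1}-u_t=x_{t+1}-y_t$, we obtain

$$
g_t=-2a_tu_t-2w_t .\tag{2}
$$

The affine function

$$
c_t(x)=f(y_t)+\langle\nabla f(y_t),x-y_t\rangle+\langle n_t,x-z_{t+1}\rangle
$$

has slope $g_t$ and lies below $f$ on $\mathcal X$. For the analysis, define $\ell_A\equiv f^\star$ and $\ell_{t+1}=(1-a_t)\ell_t+a_tc_t$. By induction, $\ell_t\le f$ on $\mathcal X$, and $\ell_t$ has slope $-2a_{t-1}v_t=-2a_tu_t$. Finally, let

$$
e_t=f(x_t)-\ell_t(x_t),\qquad h_t=\ell_t(x_t)-f^\star,\qquad \nu_t=f(x_t)-c_t(x_t),
$$

and define the energy $H_t=e_t+\|u_t\|^2$. The definitions give $e_t\ge0$ and, since $\ell_t(x^\star)\le f^\star$,

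$$
-e_t\le h_t\le2a_t\|u_t\|,\qquad \nu_t\ge\langle n_t,z_{t+1}-x_t\rangle\ge0 .\tag{3}
$$

**Lemma 1.** *Suppose that the plays through round $t$ are feasible and that the weights $a_A,\dots,a_t$ are at most $1/3$. Then*

$$
(1+a_t)e_{t+1}+\|v_{t+1}\|^2+\tfrac14\|w_t\|^2\le H_t,\tag{4}
$$

$$
h_{t+1}=h_t+a_t\big(e_t-\nu_t-2\|v_{t+1}\|^2\big),\tag{5}
$$

$$
h_{t+1}\le a_t\big(\|x_t-x^\star\|^2-\|x_{t+1}-x^\star\|^2\big).\tag{6}
$$

*Proof.* Write $a=a_t$ and $v=v_{t+1}$. By smoothness, $f(x_{t+1})$ exceeds the tangent plane at $y_t$ by at most $\frac12\|w_t\|^2$. That plane is at most $f(x_t)$ at $x_t$, and equals $c_t$ at $z_{t+1}$. Hence

$$
f(x_{t+1})\le(1-a)f(x_t)+a\,c_t(z_{t+1})+\tfrac12\|w_t\|^2 .
$$

Since $a(z_{t+1}-x_{t+1})=(1-a)v$, we also have

$$
\ell_{t+1}(x_{t+1})=(1-a)\ell_t(x_t)+a\,c_t(z_{t+1})-(1-a)\langle g_t+2au_t,v\rangle .
$$

Subtracting and using (2),

$$
e_{t+1}\le(1-a)\big(e_t-2\langle w_t,v\rangle\big)+\tfrac12\|w_t\|^2 .
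$$

Here $-2\langle w_t,v\rangle=\|u_t\|^2-\|v\|^2-\|w_t\|^2$. Dividing by $1-a$ and using $1+a\le(1-a)^{-1}\le3/2$ gives (4).

Next, $\ell_{t+1}(x_t)=\ell_t(x_t)+a(e_t-\nu_t)$, and $\ell_{t+1}$ has slope $-2av$. This gives (5). Finally, $\ell_{t+1}(x^\star)\le f^\star$ gives $h_{t+1}\le-2a\langle v,x_{t+1}-x^\star\rangle$, which implies (6). $\square$

## 3 Adaptive Averaging with a Speed Limit

We use weights $a_t=\beta_t/t$, and increase $\beta_t$ whenever the speed exceeds $s_t=\sigma_t/t$. Fix $A=3600$. We assume that, for $t\ge A$,

$$
\frac A{\sqrt{\log t}}\le\sigma_t\le A,\qquad \sigma_t\text{ is non-increasing},\qquad t\sigma_t^2\text{ is non-decreasing}.\tag{7}
$$

---

**Algorithm 1** Adaptive averaging with a speed limit

1. Play any $y_0\in\mathcal X$, and let $x_{A-1}=x_A$ minimize $\langle\nabla f(y_0),\cdot\rangle$ over $\mathcal X$.
2. Play $x_A$ in rounds $1,\dots,A-1$. Set $\beta_{A-1}=20$.
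3. For $t=A,A+1,\dots$:
   - If $\|x_t-x_{t-1}\|>s_t$, set $\beta_t=\big(\frac t{t-1}\big)^3\beta_{t-1}$. Otherwise set $\beta_t=\beta_{t-1}$.
   - Perform step (1), with $a_{t-1}=\beta_{t-1}/(t-1)$ and $a_t=\beta_t/t$.

---

We call $t$ a *braking round* if $\beta_t>\beta_{t-1}$. In a braking round $\theta_t=(\frac{t-1}t)^2$, and in any other round $\theta_t=\frac t{t-1}$. By smoothness, the initialization gives $\operatorname{Gap}(x_A)\le1$ and $H_A=e_A\le1/2$. Also $h_A=0$.

We first bound the total amount of braking.

**Lemma 2.** *For all $t\ge A$,*

$$
\beta_t\le20\exp\Big(\frac{A^2}{2\sigma_t^2}\Big)\le20\sqrt t .
$$

*In particular $a_t\le20/\sqrt t\le1/3$, and all plays are feasible.*

*Proof.* The second inequality follows from (7). The first holds at $t=A$. Suppose that it holds through round $T$, so that Lemma 1 applies for $t\le T$. Let

$$
S=\sum_{t=A}^Tt\|v_{t+1}\|^2,\qquad Y=\sum_{t=A}^Tt\,e_{t+1}.
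$$

Multiply (4) by $t^2$. We have $t^2(1+a_t)\ge(t+1)^2+17t$ and $t^2\theta_t^2\le(t-1)^2+5(t-1)$. Summing, with $v_A=0$, gives

$$
(T+1)^2e_{T+1}+17Y\le A^2/2+5S .\tag{8}
$$

Now multiply (5) by $\tau_t=t/a_t$, discard $\nu_t\ge0$, and sum by parts:

$$
2S\le\sum_{t=A}^Tt\,e_t+\sum_{t=A}^{T-1}(\tau_{t+1}-\tau_t)h_{t+1}-\tau_Th_{T+1}.
$$

The first term is at most $A/2+2Y$. By (3) and $a_T\ge20/T$, the last is at most $T^2e_{T+1}/20$.

For the middle term, both possible values of $\theta_{t+1}$ give $|\tau_{t+1}-\tau_t|\le3/a_t$. Also $|h_{t+1}|\le h_{t+1}+2e_{t+1}$ by (3), and $\sum_th_{t+1}/a_t\le1$ by (6). The middle term is therefore at most $3+6Y/20$. Together with (8), this yields

$$
2S\le A+\tfrac15\big((T+1)^2e_{T+1}+17Y\big)\le A+A^2/10+S,
$$

so $S\le A^2/9$.

In a braking round $j\le T+1$, the increase of $\log\beta$ is at most

$$
\frac3{j-1}\le\frac{3j^2\|v_j\|^2}{(j-1)\sigma_j^2}\le\frac{4(j-1)\|v_j\|^2}{\sigma_{T+1}^2}.
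$$

Thus $\log(\beta_{T+1}/20)\le4S/\sigma_{T+1}^2\le A^2/(2\sigma_{T+1}^2)$, which completes the induction. $\square$

Next, we show that braking keeps the energy at the level of the speed limit.

**Lemma 3.** *For all $t\ge A$,*

$$
t^4H_t+\frac14\sum_{j=A}^{t-1}j^4\|w_j\|^2\le13\,t^2\sigma_t^2 .
$$

*Proof.* Let $q=(\frac t{t+1})^4$, so that $q(1+a_t)\ge1$. If $t+1$ is a braking round, then $\theta_{t+1}^2=q$. Otherwise $\|v_{t+1}\|\le s_{t+1}$ and $\theta_{t+1}^2-q\le7/t$. In both cases,

$$
H_{t+1}\le q\big((1+a_t)e_{t+1}+\|v_{t+1}\|^2\big)+7s_{t+1}^2/t .
$$

By (4), it follows that

$$
(t+1)^4H_{t+1}+\tfrac14t^4\|w_t\|^2\le t^4H_t+8t\sigma_t^2 .
$$

Summing and using (7) bounds the left side of the claim by $A^4/2+8t^2\sigma_t^2$. Finally, $t^2\sigma_t^2\ge A^4/\log A\ge A^4/10$. $\square$

We can now state the guarantees of the algorithm.

**Theorem 2.** *Under (7), Algorithm 1 satisfies, for all $t\ge A$,*

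$$
\operatorname{Gap}(y_t)\le\frac{C\sigma_t}t,\qquad
\frac1t\sum_{j=t}^{2t-1}\operatorname{Gap}(y_j)\le\frac{C\sigma_t}{t^{3/2}},\qquad
f(y_t)-f^\star\le\frac C{t^2}\exp\Big(\frac{A^2}{2\sigma_t^2}\Big).
$$

*Proof.* By (7), $s_t$ is non-increasing, $s_t\le2s_{t+1}$ and $ts_t\le A$. Lemma 3 gives $H_t\le13s_t^2$. By (4) and (2), each of $\|u_t\|$, $\|v_{t+1}\|$, $\|w_t\|$ and $\|g_t\|$ is then at most $Cs_t$.

For $t>A$ we have $y_t-y_{t-1}=u_t+w_{t-1}$, and $\langle n_{t-1},v_t\rangle\ge0$ by (3). Therefore

$$
\langle\nabla f(y_t),y_t-x_t\rangle\le\theta_t\big(\|g_{t-1}\|+\|y_t-y_{t-1}\|\big)\|v_t\|\le Cs_t^2 .\tag{9}
$$

At $t=A$ the left side is zero. For any $x\in\mathcal X$, (3) also gives

$$
\langle\nabla f(y_t),x_t-x\rangle=\langle g_t,x_t-x\rangle+\langle n_t,x-x_t\rangle\le\|g_t\|+\nu_t .
$$

Adding these inequalities and using (2),

$$
\operatorname{Gap}(y_t)\le Cs_t^2+Ca_ts_t+2\|w_t\|+\nu_t .\tag{10}
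$$

To bound $\nu_t$, note that $a_t/2\le a_j\le4a_t$ for $t\le j<2t$. Summing (5) over these rounds and using (3),

$$
\frac{a_t}2\sum_{j=t}^{2t-1}\nu_j\le h_t-h_{2t}+4a_t\sum_{j=t}^{2t-1}e_j\le C\big(a_ts_t+s_t^2+ta_ts_t^2\big).
$$

Since $1/a_t\le t$ and $ts_t\le A$, we get $\sum_{j=t}^{2t-1}\nu_j\le Cs_t$. The first claim follows from (10).

By Lemma 3 at round $2t$ and the Cauchy–Schwarz inequality, $\sum_{j=t}^{2t-1}\|w_j\|\le C\sqrt t\,s_t$. By Lemma 2, $\sum_{j=t}^{2t-1}a_js_j\le20\sqrt t\,s_t$. Summing (10) now gives the second claim.

Finally, convexity, (9) and (3) give

$$
f(y_t)-f^\star\le Cs_t^2+e_t+h_t\le C(s_t^2+a_ts_t)\le C\beta_t/t^2 ,
$$

and Lemma 2 gives the third claim. $\square$

## 4 Lower Bounds in Congestion Games

In this section, $\mathcal X=[-1,1]^n$ with the norm $\|x\|^2=\frac1n\sum_ix_i^2$, so that $D=2$. Let $\mathcal G_n$ be the class of functions with $12$-Lipschitz gradient that are finite sums of terms $\frac12(p^\top x-q)_+^2$.

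Each such function is the potential of a nonatomic congestion game with consumption rates, in the sense of [16]. Population $i$ puts mass $(1\pm x_i)/2$ on its strategy $\pm$. Each term corresponds to a resource, which strategy $\operatorname{sign}(p_i)$ of population $i$ consumes at rate $2|p_i|$. The load on this resource is $p^\top x+\|p\|_1$, and its cost is $(\text{load}-\|p\|_1-q)_+$. As before, the dynamics observes only values and gradients of the potential.

**Hidden directions.** Our games have the form $f(x)=F(Px)$. Here $P=V/n$, where $V$ is an $N\times n$ matrix of independent uniform signs. The function $F=\sum_{l=1}^N\varphi_l$ is defined on $\mathbb R^N$, and $\varphi_l(\zeta)$ depends only on $\zeta_1,\dots,\zeta_l$. We write $|\cdot|$ for the standard norm of $\mathbb R^N$.

Call $P$ *good* if $|Px|^2\le2\|x\|^2$ for all $x$, and $P\mathcal X$ contains the ball of radius $1/2$ about the origin. Given $\delta>0$, say that a condition on $\zeta$ *shields* coordinate $l$ if $\varphi_l,\dots,\varphi_N$ vanish near every $\zeta$ that satisfies the condition and has $|\zeta_l|,\dots,|\zeta_N|\le\delta$.

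**Lemma 4.** *Fix a dynamics and a horizon $T\ge1$, and let $n\ge C(N^2+\delta^{-2}\log(2NT))$. With probability at least $0.9$, the matrix $P$ is good and the following holds for all $l$ and all $j\le T$: if $Py_0,\dots,Py_{j-1}$ satisfy a condition that shields $l$, then $|(Py_j)_l|\le\delta$.*

*Proof.* The expected squared Frobenius norm of $VV^\top/n-I$ is at most $N^2/n$. The support function of $P\mathcal X$ at a unit vector $p$ is $\frac1n\sum_i|p^\top V_i|$, where the $V_i$ are the columns of $V$. Its mean is at least $1/\sqrt3>1/2$, because $p^\top V_i$ has second moment $1$ and fourth moment at most $3$. By symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12], its largest deviation from the mean over unit vectors has expectation at most $4\,\mathbb E|\frac1n\sum_iV_i|\le4\sqrt{N/n}$. By Markov's inequality, $P$ is good with probability at least $0.95$.

Let $y_j^{(l)}$ be the plays of the dynamics, with the same random seed, when $F$ is replaced by $\varphi_1+\dots+\varphi_{l-1}$. They are independent of rows $l,\dots,N$ of $V$. By Hoeffding's inequality, we have $|(Py^{(l)}_j)_k|\le\delta$ for all $k\ge l$ and all $j\le T$, except with probability $2(T+1)N^2e^{-n\delta^2/2}\le0.05$.

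On this event, suppose that the first $j$ plays satisfy a condition that shields $l$. By induction on the round, the two runs receive the same values and gradients before round $j$. Hence $y_j=y_j^{(l)}$, and the claim follows. $\square$

Suppose that $P$ is good, and that $F\ge0$ is convex and vanishes at a point $\zeta^\star$ with $|\zeta^\star|\le1/4$. The ball of radius $1/4$ about $\zeta^\star$ lies in $P\mathcal X$, so

$$
\operatorname{Gap}(y)\ge F(Py)+\tfrac14|\nabla F(Py)| .\tag{11}
$$

**The corridor.** Fix integers $r,m\ge1$. The first $r$ coordinates will delay the dynamics. The next $m$ coordinates, which we call *legs*, will have to be traversed one after another. Let $b=1/(8\sqrt m)$, and set

$$
(b_l,\alpha_l)=\Big(\frac1{8\sqrt r},\frac1{2r}\Big)\ \text{ for }l\le r,\qquad (b_l,\alpha_l)=\Big(b,\frac12\Big)\ \text{ for }l>r .
$$

With $\xi_0=1$, $\xi_l=\zeta_l/b_l$ and $\omega=1/(64(r+m))$, define

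$$
F_0(\zeta)=\frac\omega2\sum_{l=1}^{r+m}\epsilon_l^2,\qquad \epsilon_l=\big(\xi_{l-1}-\alpha_l-(1-\alpha_l)\xi_l\big)_+ .
$$

Since $\omega\le b_l^2$ for every $l$, the gradient of $F_0$ is $4$-Lipschitz. The function vanishes at $\zeta^\star=(b_l)_l$, and $|\zeta^\star|^2=1/32$.

We have $\epsilon_l\ge(1-\alpha_l)(1-\xi_l)-(1-\xi_{l-1})$. Multiplying by $\prod_{k<l}(1-\alpha_k)\le1$ and summing gives

$$
\sum_l\epsilon_l\ge(1-\xi_{r+m})\prod_{l=1}^{r+m}(1-\alpha_l).
$$

The product is at least $2^{-m-1}$. By the Cauchy–Schwarz inequality and $r+m\le2^mr$,

$$
\xi_{r+m}\le\tfrac12\quad\Longrightarrow\quad F_0(\zeta)\ge\frac{16^{-m}}{2048\,r^2}.\tag{12}
$$

Suppose that $\delta\le\sqrt\omega/(8r)$. Then $|\zeta_k|\le\delta$ implies $|\xi_k|\le1/(8r)$, which is at most a quarter of every $\alpha_l$. Consequently, the condition $\xi_{l-1}\le\alpha_l/2$ shields $l$.

Let $T_0=0$, and let $T_l$ be the first round $j\le T$ at which $\xi_l(Py_j)>\alpha_{l+1}/2$, or $\infty$ if there is none. On the event of Lemma 4, $|\xi_l|\le1/(8r)$ through round $\min(T_{l-1},T)$. Thus $T_l>T_{l-1}$ whenever $T_l$ is finite. In particular $T_r\ge r$, and each leg $l$ first crosses the levels in $(1/8,1/4)$ during the rounds $(T_{l-1},T_l]$. These sets of rounds are disjoint for different legs.

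The legs have total length of order $\sqrt m$. Our first bound uses the fact that a wall may stand anywhere along them.

**Theorem 3.** *Let $1\le r<T$, let $s_{r+1},\dots,s_T$ and $\varepsilon$ be positive, and put $S=\sum_{j=r+1}^Ts_j$. Let $n$ exceed a suitable polynomial in $T$ and $S$. Suppose that on every game in $\mathcal G_n$, a dynamics satisfies, with probability at least $2/3$,*

$$
\operatorname{Gap}(y_j)\le s_j\ \text{ for all }r<j\le T,\qquad f(y_T)-f^\star\le\varepsilon .
$$

*Then $\varepsilon\ge c\,r^{-2}e^{-CS^2}$.*

*Proof.* Take $m=\lceil(4096S)^2\rceil$ and $\delta=\sqrt\omega/(8r)$. Suppose, for a contradiction, that $\varepsilon<16^{-m}/(2048r^2)$.

Run the dynamics on $F_0\circ P$, which belongs to $\mathcal G_n$ when $P$ is good. With probability at least $0.9-1/3>0.56$, the event of Lemma 4 holds and the guarantee is met. Fix such an outcome. By (12), $T_{r+m}\le T$.

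Independently, draw a uniform leg $I$ and a uniform level $\rho\in(1/8,1/4)$. The *walled game* is given by

$$
F_0(\zeta)+\tfrac12(\zeta_I-b\rho)_+^2 ,
$$

and it also belongs to $\mathcal G_n$. Let $j\in(T_{I-1},T_I]$ be the first round of the original run with $\xi_I\ge\rho$. The two games give the same observations before round $j$. With the same seed, the dynamics therefore plays the same $y_j$ in both.

Write $\zeta=Py_j$ and $d=\zeta_I-b\rho\ge0$. To bound the gap in the walled game, compare with the point $\zeta^\star-\frac14\mathbf e_I\in P\mathcal X$, where $\mathbf e_I$ is the coordinate vector. This gap is at least

$$
\big\langle\nabla F_0(\zeta)+d\,\mathbf e_I,\ \zeta-\zeta^\star+\tfrac14\mathbf e_I\big\rangle\ \ge\ -\tfrac14|\nabla F_0(\zeta)|+\frac d8\ \ge\ \frac d8-s_j .
$$

Here we used convexity, $\zeta_I\ge0$, $b\le1/8$, and (11) for the original game. So the guarantee fails in the walled game unless $d\le16s_j$.

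Each round $j$ determines the leg $I$, and $0\le d\le16s_j$ confines $\rho$ to an interval of length $16s_j/b$. The probability of meeting the guarantee, over $(I,\rho)$, is thus at most

$$
\sum_{j=r+1}^T\frac1m\cdot8\cdot\frac{16s_j}b=\frac{1024\,S}{\sqrt m}\le\frac14 .
$$

Overall, with probability at least $0.56\cdot\frac34>\frac13$, the walled game lies in $\mathcal G_n$ and the dynamics fails on it. The game was drawn independently of the seed, so this is a contradiction. $\square$

A single wall may cause only one large gap. To affect the average, we line each leg with many small walls, each pointing in a new hidden direction. Advancing by a fraction $\Delta$ of a leg will then create a gap of order $b\Delta^{3/2}$.

**Theorem 4.** *Let $T\ge2$, and let $n$ exceed a suitable polynomial in $T$. For every dynamics there is a game in $\mathcal G_n$, whose gradient vanishes at some point of $\mathcal X$, on which*

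$$
\mathbb E\sum_{j=1}^T\sqrt j\,\operatorname{Gap}(y_j)\ge c\sqrt{\log T}.
$$

*Proof.* Take $r=1$, $m=\lceil\frac14\log_2T\rceil$, $M=16T$ and $\delta=b/(16M^{3/2})$. Let $\rho_q=\frac18+\frac q{8M}$ for $0\le q\le M$. Directly after each leg $l$, insert new coordinates $\zeta_{l,1},\dots,\zeta_{l,M}$, and define

$$
F(\zeta)=F_0(\zeta)+\frac12\sum_{l=2}^{m+1}\sum_{q=1}^M\Big(\frac{b(\xi_l-\rho_q)}{\sqrt M}-\zeta_{l,q}\Big)_+^2 .
$$

The new terms add at most $2$ to the Lipschitz constant of the gradient, so $F\circ P\in\mathcal G_n$ when $P$ is good. Extending $\zeta^\star$ by $\zeta^\star_{l,q}=b/\sqrt M$ gives a zero of $F$ with $|\zeta^\star|^2=3/64$. Hence (11) applies.

The term $(l,q)$ vanishes near any point with $\xi_l\le\rho_{q-1}$ and $|\zeta_{l,q}|\le\delta$. It follows that the old coordinates are shielded by the same conditions as before. Since $\rho_{q-1}\le1/4$, it also follows that $\xi_l\le\rho_{q-1}$ shields the coordinate $(l,q)$.

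It suffices to bound the sum from below on the event of Lemma 4, since averaging then yields a fixed good $P$.

Suppose first that $T_{m+1}=\infty$. By (11) and (12), every round $j\le T$ has gap at least $16^{-m}/2048\ge c/T$. The sum is then at least $c\sqrt T$, which is enough.

Suppose now that $T_{m+1}\le T$. Define the *record* of leg $l$ as the largest value of $\xi_l$ played so far, clipped to $[1/8,1/4]$. Every record moves from $1/8$ to $1/4$, and at most one record moves in each round. Let $\Delta_j$ be the increase in round $j$, so that $\sum_{j=1}^T\Delta_j=m/8$. Let $J$ be the set of rounds with $\Delta_j\ge1/M$. The other rounds contribute at most $T/M=1/16$, so

$$
\sum_{j\in J}\Delta_j\ge m/16 .
$$

Consider a round $j\in J$, in which the record of leg $l$ moves from $\rho$ to $\rho+\Delta_j$. At least $4M\Delta_j-2\ge2M\Delta_j$ indices $q$ satisfy $[\rho_{q-1},\rho_q]\subseteq[\rho,\rho+\Delta_j/2]$. For each of them, all earlier plays had $\xi_l\le\rho_{q-1}$, so $|\zeta_{l,q}|\le\delta$ at $\zeta=Py_j$. Therefore

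$$
\Big|\frac{\partial F}{\partial\zeta_{l,q}}(\zeta)\Big|\ge\frac b{\sqrt M}\Big(\frac{\Delta_j}2-\frac1{16M}\Big)\ge\frac{b\Delta_j}{4\sqrt M}.
$$

Summing the squares and using (11) gives $\operatorname{Gap}(y_j)\ge b\Delta_j^{3/2}/12$. By Hölder's inequality,

$$
\frac m{16}\le\sum_{j\in J}\Delta_j\le\Big(\sum_{j\in J}\sqrt j\,\Delta_j^{3/2}\Big)^{2/3}\Big(\sum_{j=1}^T\frac1j\Big)^{1/3}.
$$

Hence $\sum_j\sqrt j\operatorname{Gap}(y_j)\ge c\,b\,m^{3/2}/\sqrt{\log T}\ge c\sqrt{\log T}$. $\square$

## 5 Optimal Rates

*Proof of Theorem 1.* **(a)** Apply Theorem 2 with $\sigma_t=A/\sqrt{\log t}$, which satisfies (7). Rounds $1,\dots,A-1$ have gap at most $1$ and affect only the constant.

For the randomized version, we insert pauses into Algorithm 1. For each $k\ge0$, reserve the $2^{k+1}$ rounds starting at round $2^{k+1}-1$ for the plays $y_j$ with $2^k\le j<2^{k+1}$. Make these plays consecutively, after a delay drawn uniformly from $\{0,\dots,2^k-1\}$. In idle rounds, repeat the earlier play with the smallest gap.

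Each $y_j$ of the block falls on a given round with probability at most $2^{-k}$. For $k\ge1$, the gap in an idle round is at most the average over the previous block. So the expected gap in any round is at most the sum of two consecutive block averages, which gives the claim.

**(b)** We use the games of Section 4, for which $LD^2=48$. Suppose that the first bound holds with constant $\kappa$ for all rounds after some $r\ge2$. In Theorem 3 we can then take $S\le96\kappa\sqrt{\log T}$ and $\varepsilon=48\kappa/T$. This gives

$$
48\kappa/T\ge c\,r^{-2}\,T^{-C\kappa^2}
$$

for all $T>r$, which is false for large $T$ if $C\kappa^2<1$.

Suppose next that the second or third bound holds in expectation with constant $\kappa$, after round $r$. In the games of Theorem 4, the gap never exceeds $LD^2$. Summing over dyadic blocks therefore gives

$$
\mathbb E\sum_{j=1}^T\sqrt j\operatorname{Gap}(y_j)\le Cr^{3/2}+C\kappa\sqrt{\log T}.
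$$

This contradicts Theorem 4 when $\kappa$ is small and $T$ is large.

**(c)** For the upper bound, apply Theorem 2 with $\sigma_t=\max(\sigma/C,\,A/\sqrt{\log t})$, where $C\ge1$ is the constant of that theorem. This sequence satisfies (7) and equals $\sigma/C$ for large $t$.

For the lower bound, fix $\lambda>0$ and apply Theorem 3 with $r=\lceil Te^{-\lambda}\rceil$ and $T$ large. Here $S\le48\sigma\lambda$, so $K(\sigma)\ge c\exp(2\lambda-C\sigma^2\lambda^2)$. The choice $\lambda=1/(C\sigma^2)$ proves the claim. $\square$

## 6 Conclusion

We determined the optimal dimension-free rates for the equilibrium gap of actual play in smooth convex potential games, both at every round and at a typical round. The same quantity explains the upper and lower bounds. To reach potential error $\varepsilon$, a trajectory may have to travel a distance of order $\sqrt{\log(1/\varepsilon)}$, and its speed limits how small a gap it can guarantee. Adaptive averaging spreads this distance over the available time.

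The constants are large and have not been optimized, so the logarithmic gains are of theoretical interest. The algorithm needs exact gradients, the constant $L$, and one scalar shared by all players in each round, namely the length of the last step. The hard games depend on the horizon, and a fixed game may admit faster asymptotic convergence. We leave open the optimal rates in the entropic geometry of the replicator dynamics, and for potentials with Lipschitz Hessians, where a wall cannot appear as abruptly.
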